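# Redundancy versus Time for Hash-Based Clustering in DNA Data Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a file stored in DNA can be decoded, $n$ noisy reads must be grouped by the strand that produced them. A system can spend redundancy on addresses that make this step easy, or it can spend time hashing the reads. We study the exchange rate between these resources. In our model, reads suffer random substitutions and equally frequent insertions and deletions. Each strand is read a constant number of times, and its length lies between a large multiple of $\log n$ and $n^{o(1)}$. Suppose that a strand carries $\Delta\log_2 n$ redundant bits beyond a plain index, and that recovering almost all clusters takes time $n^{1+\tau}$. We give codes and algorithms that approach every nonnegative point of the line

$$(1+\eta)\tau+\eta\Delta=1-\eta,$$

where $\eta$ is an explicit correlation parameter of the channel. For sufficiently small constant noise in which all error types occur and transitions dominate, we prove that this line is optimal among all codes and all algorithms that compare reads within buckets. This remains true if the hash function depends on the reads through $o(n\log n)$ bits. For uniform substitutions, the lower bound holds with $\eta^{10/11}$ in place of $\eta$.

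## 1 Introduction

A DNA storage system writes a file as an unordered set of short strings, called *references*. Sequencing returns a few noisy copies of each one, called *reads*, in no particular order. Retrieval begins by clustering the reads. With billions of reads and almost as many clusters, this step must run in nearly linear time.

There are two standard approaches. The first gives every reference an index protected by an error-correcting code. Clustering then amounts to sorting, but the protection takes space away from the data. The second makes the references look random and finds similar reads by hashing. Rashtchian et al. [19] developed this approach and used it to cluster billions of reads. At noise rate $p$, their analysis gives $n^{1+O(p)}$ comparisons when the reads are long enough. They left better hashing bounds for this data distribution as an open problem.

Neither approach comes with evidence that its cost is necessary. Capacity theorems for DNA storage [21] ignore running time. Lower bounds for hashing [2, 13] treat substitution noise and a fixed input distribution, whereas a storage system faces insertions and deletions and may design its own inputs. This raises two questions: (1) What is the best hashing exponent when reads contain insertions and deletions? (2) Can a well-designed code make clustering nearly linear at negligible cost in redundancy?

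**Our Contributions** We answer both questions for *bucketing algorithms*, which assign reads to buckets and compare the reads inside each bucket. The answers are exact for sufficiently small constant noise with balanced insertions and deletions, when all error types occur and transitions ($\mathsf A\leftrightarrow\mathsf G$, $\mathsf C\leftrightarrow\mathsf T$) dominate in the sense of Theorem 4.2. Throughout, clusters have constant size, and references have length between a large multiple of $\log n$ and $n^{o(1)}$.

**Hashing:** Random references can be clustered in time $n^{2/(1+\eta)+\varepsilon}$ for any $\varepsilon>0$. The hash uses letter counts in blocks instead of matching substrings.

**Addressing:** Redundancy $\Delta=(1-\eta)/\eta+\varepsilon$ suffices for time $n^{1+\varepsilon}$. Here $(1-\eta)/\eta=O(p)$, while a separately coded index needs $\Delta=\Omega(p\log(1/p))$. Combining the two methods gives every point between them.

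**Optimality:** Under the noise conditions above, no code and no bucketing algorithm can beat this trade-off. In particular, the answer to the second question is no. For uniform substitutions, our upper and lower bounds differ by a factor of $1.1+O(p)$.

The lower bound is our main result. It rests on an entropy inequality that holds for an arbitrary distribution of references. It does not cover algorithms outside the bucketing model, such as those based on fast matrix multiplication. Our constructions are asymptotic and have large constants.

### 1.1 Outline

Section 2 defines the model. Section 3 describes the code and the algorithm. Section 4 states the theorems and explains the lower bound, and the appendices contain the full proofs. Section 5 covers related work, and Section 6 lists open problems.

## 2 DNA Data Storage Model and Problem Statement

Let $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. Define $\chi=+1$ on $\{\mathsf A,\mathsf G\}$ and $\chi=-1$ on $\{\mathsf C,\mathsf T\}$. A substitution is a *transition* if it preserves $\chi$ and a *transversion* otherwise. Transitions are the most common substitutions in the storage experiments analyzed in [15]. We use the standard channel with geometric insertions [11], balanced so that insertions and deletions are equally frequent.

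**Definition 2.1** (Read)**.** A read of $z\in\Sigma^m$ is generated by the following independent choices. Each of the $m+1$ gaps of $z$ receives a geometric number of uniform letters, with mean $p_D$. Each letter of $z$ is deleted with probability $p_D$. A surviving letter undergoes its transition with probability $p_T$, and each of its two transversions with probability $p_V/2$.

We assume $p_D<1$ and $p_V<1/2$, and we set

$$\rho=(1-p_D)(1-2p_V),\qquad \eta=\rho^2 .$$

**Definition 2.2** (Redundancy)**.** A *code* maps files injectively to sets of $k$ distinct references in $\Sigma^m$. It has *redundancy* $\Delta\ge0$ if the number of files is at least $(4^m/k^{1+\Delta})^k$.

Thus $\Delta=0$ corresponds to an unprotected index. No code can do substantially better, since there are only $\binom{4^m}{k}$ sets. Any redundancy spent on error correction counts toward $\Delta$. We do not study the consensus step that follows clustering.

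**Data Model** A uniformly random file is encoded, and each reference produces a cluster of $s\ge2$ independent reads. The input is the shuffled collection of $n=sk$ reads. The noise and $s$ are fixed as $n\to\infty$.

**Definition 2.3** (Bucketing algorithm)**.** A bucketing algorithm first examines the whole input and computes *advice* $M$ of $o(n\log n)$ bits. It then assigns each read $x$ to a set $\mathcal B_M(x)$ of buckets, determined by $x$, $M$ and its random coins. Only reads that share a bucket may be compared and merged. If bucket $w$ receives $N_w$ reads, the *cost* is $\sum_w N_w^2$.

This model includes substring hashing, locality sensitive hashing, list decoding of addresses, and hash functions learned from the data. Computing $M$ and $\mathcal B_M$ is free in the lower bound. Some limit on the advice is needed, since $O(n\log n)$ bits can store the clustering itself.

**Problem Statement** Determine the pairs $(\tau,\Delta)$ for which a code of redundancy $\Delta$ allows all but $o(k)$ clusters to be recovered at cost $n^{1+\tau}$.

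## 3 Clustering with Signatures and Partial Addresses

Fix $\alpha\in[0,1]$ and a small $\varepsilon>0$. An address will split the reads into about $n^\alpha$ groups, and hashing will finish the job inside each group. We choose a large constant $b$, then a much larger multiple $G$ of $b$, and set $L=G^2$. A *block* consists of $L$ letters, a *frame* of $b$ blocks, and a *segment* of $G$ blocks.

### 3.1 Block-Sum Signatures

For a string $y$, define $\phi(y)\in\mathbb R^G$ by

$$\phi_j(y)=L^{-1/2}\sum_{(j-1)L<i\le jL}\chi(y_i),$$

where missing letters contribute zero. Within one segment, insertions and deletions shift positions by about $L^{3/4}$, which barely changes these sums. We handle the drift between segments by trying all possible segment boundaries.

Let $K=\lceil16\ln n/(\varepsilon^2G)\rceil$ and $\ell=KGL$. Every reference starts with $3\ell$ unconstrained data letters. Given a read and cuts $0=c_0\le c_1\le\dots\le c_K\le2\ell$, we apply $\phi$ to the $K$ pieces between the cuts and concatenate the results. The resulting vector $u$ is a *candidate signature* if $\|u\|^2\ge KG/2$.

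### 3.2 Addresses That Share Letters with the Data

Call a block *high* if its $\chi$-sum is at least $\xi\sqrt L$, where

$$\rho\,\xi=\sqrt{2(1+\varepsilon)\ln b}.$$

A frame encodes the digit $c\in\{1,\dots,b\}$ if its $c$th block is its only high block. This is a weak constraint, and the choice among the frames that satisfy it carries data.

Let $F$ be the largest multiple of $G/b$ with $b^F\le k^\alpha$, and let $A=b^F$. For $0\le j<k$, reference $j$ consists of four parts:

1. the $3\ell$ initial data letters;
2. $F$ frames encoding the *address* $j\bmod A$;
3. the number $\lfloor j/A\rfloor$, written without protection;
4. unconstrained data letters, up to length $m$.

A noiseless reference determines $j$, so this is a code. Encoding uses only constant-size tables.

To read an address, we try all ways of cutting $Fb/G$ consecutive pieces out of the first $2(3\ell+FbL)$ letters of the read. We apply $\phi$ to each piece and decode each frame to the index of its largest coordinate. Every address that differs from some decoded word in at most $\varepsilon F$ digits is a *candidate address*.

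### 3.3 Hashing the Signatures

We use spherical hashing [3]. Sample a sequence of standard Gaussian vectors, and map $u$ to the index of the first one whose inner product with $u/\|u\|$ is at least $a$. Two vectors with cosine $c$ collide with probability

$$P(c)=\frac{\Pr[N_1\ge a\text{ and }N_2\ge a]}{\Pr[N_1\ge a\text{ or }N_2\ge a]},$$

where $N_1,N_2$ are standard normals with correlation $c$. This function is increasing in $c$. For fixed $c\in(0,1)$, it satisfies $-\ln P(c)\sim\frac{1-c}{1+c}\cdot\frac{a^2}{2}$ as $a\to\infty$. We fix a large constant $a$ and set

$$r=\left\lceil\frac{\ln(n/A)}{-\ln P(\varepsilon)}\right\rceil,\qquad R=\left\lceil P(\eta-2\varepsilon)^{-r}\ln n\right\rceil\le n^{(1-\alpha)\frac{1-\eta}{1+\eta}+O(\varepsilon)} .$$

Each of the hash functions $h_1,\dots,h_R$ concatenates $r$ independent spherical hashes.

### 3.4 Algorithm Description

**Algorithm 1** Clustering with Partial Addresses

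```
1: List the candidate signatures and candidate addresses of every read.
2: Discard each address that is a candidate for more than n^(1+4ε)/A reads.
3: For each read x, each remaining candidate address w of x,
   each candidate signature u of x, and each i = 1, ..., R:
4:     Put x in the bucket (w, i, h_i(u)).
5: For each pair of reads that share a bucket:
6:     Merge their clusters if they have candidate signatures with cosine > ε.
7: Return the clusters.
```

The only advice is the list of discarded addresses. We show in Appendix A that it has at most $n^{1-\varepsilon}$ entries.

## 4 Theoretical Analysis

### 4.1 Running Time and Redundancy

We count arithmetic operations and Gaussian samples at unit cost. Appendix A proves the following theorem.

**Theorem 4.1.** *For every $\alpha\in[0,1]$ and $\varepsilon>0$ there is a constant $\beta$ such that, whenever $m\ge\beta\ln n$, there are a code and a bucketing algorithm with*

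$$\Delta=\alpha\,\frac{1-\eta}{\eta}+\varepsilon,\qquad \tau=(1-\alpha)\,\frac{1-\eta}{1+\eta}+\varepsilon .$$

*That is, the code has redundancy $\Delta$, and with probability $1-o(1)$ the algorithm recovers all but $o(k)$ clusters exactly, with cost and running time at most $n^{1+\tau}$. For $\alpha=0$, the algorithm also works for independent uniform references.*

The proof applies as well to the $p$-noisy copies of [19], with $\rho=1-2p/3$. In that model, it approaches the exponent $1+2p/3+O(p^2)$ with reads of logarithmic length.

### 4.2 Optimality

Say that an algorithm *touches* a cluster if two of its reads share a bucket. Recovering a cluster requires touching it, even under the weaker accuracy measure of [19].

**Theorem 4.2.** *Fix positive constants $c_D,c_T,c_V$ with $c_T\ge c_V/2$, and let $(p_D,p_T,p_V)=p\cdot(c_D,c_T,c_V)$. Define*

- *(i) $\eta_*=\eta$ if $c_T>c_V+c_D/4$;*
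- *(ii) $\eta_*=\eta^{10/11}$ otherwise.*

*There is $p_0>0$ such that the following holds for all fixed $p\in(0,p_0]$ and $\tau,\Delta\ge0$, and all $m\le n^{o(1)}$. Suppose that, for some code of redundancy $\Delta$, a bucketing algorithm has cost at most $n^{1+\tau}$ and touches all but $o(k)$ clusters, with probability $1-o(1)$. Then*

$$(1+\eta_*)\tau+\eta_*\Delta\ \ge\ 1-\eta_* .$$

*The same conclusion holds with $\Delta=0$ for independent uniform references.*

In case (i), the two theorems match along the whole line. To first order in $p$, the line is $\tau+\Delta/2=p_D+2p_V$. Hence two more redundant bits per reference roughly halve the optimal cost, until the cost becomes nearly linear. Case (ii) includes uniform substitutions, for which $c_T=c_V/2$.

At the endpoint $\tau=0$, the optimal redundancy is $\Theta(p)$ in both cases. By comparison, a protected index field that carries no data has $\Delta=\Omega(p\log(1/p))$, because the substitutions alone remove that much capacity.

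### 4.3 The Entropy Inequality

Let $Z$ be a random reference, let $X,Y$ be two of its reads that collide, and let $W$ be their common bucket. Write $\operatorname{def}(Z)=m\ln4-H(Z)$. The code can make this quantity at most about $\Delta\ln n$. Appendix B shows that, up to error terms,

$$I(W;X)+I(W;Y)-H(W)\ \le\ \eta_*\big(H(W)+\operatorname{def}(Z)\big).$$

Since buckets are small, the left side is at least about $(1-\tau)\ln n$. Since each read lies in few buckets, $H(W)$ exceeds the left side by at most about $2\tau\ln n$. These facts give Theorem 4.2, as we verify in Appendix C.

The difficulty lies in the coefficient of $\operatorname{def}(Z)$. A direct use of hypercontractivity would give $1+\eta_*$ and lose a factor of about two in $\Delta$. To reach $\eta_*$, we use the fact that the encoder controls the reference but not the noise. To handle insertions and deletions, we pad the reference with blank slots, which makes the channel memoryless.

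## 5 Related Work

The clustering problem that we study is due to Rashtchian et al. [19]. Shomorony and Heckel [21] survey the capacity of DNA storage, and Chachamovitz and Weinberger [5] bound the error of statistically optimal clustering. Clustering-correcting codes [20] use a small amount of redundancy to repair errors in the indices. We know of no earlier lower bound relating redundancy to clustering time.

Dubiner [13] developed the information theory of bucketing for memoryless pairs of strings. Tight hypercontractive bounds for related models appear in [1, 2], and Andoni and Razenshteyn [4] allow data-dependent hashes with short descriptions. The exponent $(1-\eta)/(1+\eta)$ is the known optimum for binary substitution noise. Our results extend it to insertions and deletions and let the encoder choose the points. McCauley [17] and Chen and Shao [6] study hashing for worst-case edits.

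Our construction combines known ideas. Block sums have been used against insertions and deletions in phylogenetics [10] and trace reconstruction [16]. The address is a superposition code [8] based on pulse position, as in communication at minimum cost [23].

The lower bound uses Gross's semigroup method [14], the information form of hypercontractivity [18], and the telescoping argument of Csiszár and Körner [9]. The closest inequality that we know is Courtade's strong entropy power inequality [7]. For Gaussian noise, it also relates an auxiliary variable to the entropy of an arbitrary input. Finally, Valiant [22] shows that fast matrix multiplication beats bucketing when correlations are weak.

## 6 Conclusion

For small, balanced, transition-dominated noise, we determined the trade-off between redundancy and the cost of bucketing. Three problems remain. The first is to close the gap for uniform substitutions. The second is to extend the lower bound to all noise levels and to other insertion models, including the exact model of [19]. The third is to determine the trade-off at a fixed, moderate value of $m/\log n$.

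## A Theoretical Guarantees of the Algorithm

The *fragment* of a letter consists of the insertions just before it, followed by its noisy copy if it survives. We use only three properties of the channel.

1. Fragments are generated independently. Their lengths are identically distributed and independent of the reference, with mean 1 and finite variance.
2. Given the lengths, the fragments of independent uniform letters consist of independent uniform letters.
3. The $\chi$-sum of the fragment of a letter $z$ has mean $\rho\chi(z)$ and second moment 1.

The $p$-noisy copies of [19] also have these properties, with $\rho=1-2p/3$, if each insertion is grouped with the letter before it.

For a uniform file, the references are independent, and so are the blocks in their first two parts. The *true cuts* of a read are the boundaries between the images of consecutive segments. By the law of large numbers, they are among the cuts tried in Section 3 with probability $1-o(1)$.

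### A.1 Drift Inside a Segment

Let $y$ be the image of one segment, and write $\phi_j=\phi_j(y)$. Let $\phi_j^*$ be $L^{-1/2}$ times the $\chi$-sum of the image of block $j$.

**Lemma A.1.** *Suppose that the blocks are independent, each with density at most a constant $\Gamma$ relative to the uniform distribution. Then $\phi_j-\phi_j^*\to0$ in probability as $L\to\infty$, uniformly in $j$. If $\Gamma=1$, then $\mathbb E(\phi_j-\phi^*_j)^2=O(L^{-1/4})$.*

*Proof.* The image of block $j$ ends at a position $e_j$ with mean $jL$ and variance $O(GL)=O(L^{3/2})$. The two sums differ in at most $|e_{j-1}-(j-1)L|+|e_j-jL|$ positions. For $\Gamma=1$, these positions carry independent uniform signs, which proves the second claim.

In general, with probability $1-o(1)$, the endpoints $e_{j-2},\dots,e_{j+1}$ that exist are within $L^{4/5}$ of their means. The difference then involves at most $2L^{4/5}$ positions, all in the images of three blocks. By comparison with uniform blocks, it exceeds $\zeta$ in absolute value with probability at most $2\Gamma^3L^{-1/5}/\zeta^2$. □

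### A.2 Signatures and Addresses

**Lemma A.2.** *Each read has at most $n^\varepsilon$ candidate signatures and at most $n^{3\varepsilon}$ candidate addresses.*

*Proof.* Let $K'=3K+Fb/G+1$. Each of the two searches places at most $K'$ cuts among at most $2GLK'$ letters. It therefore tries at most $(e(2GL+1))^{K'}$ sequences of cuts. Since $K'=O_{\varepsilon,b}(\ln n/G)$, this number is at most $n^\varepsilon$ for large $G$. Each decoded word gives at most $2^Fb^{\varepsilon F}$ addresses, which is at most $n^{2\varepsilon}$ when $b\ge2^{1/\varepsilon}$. □

**Lemma A.3.** *Two given reads of the same reference have candidate signatures with cosine at least $\eta-2\varepsilon$, with probability $1-o(1)$. Also, with probability $1-o(1)$, all pairs of candidate signatures from different clusters have cosine at most $\varepsilon$.*

*Proof.* For a uniform block, $\phi_j^*$ has second moment 1, and its values in two independent reads have covariance $\eta$. Let $y,y'$ be two images of a uniform segment. For large $L$, Lemma A.1 gives

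$$\mathbb E\langle\phi(y),\phi(y')\rangle\ge(\eta-\varepsilon/2)G,\qquad 3G/4\le\mathbb E\|\phi(y)\|^2\le G.$$

Apply the law of large numbers to the $K$ segments. With probability $1-o(1)$, the true cuts give vectors with inner product at least $(\eta-\varepsilon)KG$ and squared norms in $[KG/2,(1+\varepsilon)KG]$. This proves the first claim.

By a Chernoff bound, the first $3\ell$ letters of a reference produce at least $2\ell$ letters, except with probability $e^{-\Omega(\ell)}\le n^{-2}$. Given this event, the first $2\ell$ letters of the read are uniform and independent of the other clusters. Fix cuts in this read, let $v$ be the resulting vector, and let $u$ be a candidate signature from another cluster. Then $\langle u/\|u\|,v\rangle$ is a sum of independent signs whose squared coefficients total at most 1. By Hoeffding's inequality, it exceeds $\varepsilon\sqrt{KG/2}$ with probability at most $e^{-\varepsilon^2KG/4}\le n^{-4}$. A union bound over $n^{2+2\varepsilon}$ pairs finishes the proof. □

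**Lemma A.4.** *At least a $b^{-(1+2\varepsilon)/\eta}$ fraction of all frames encode any given digit. The true address of a given read is a candidate with probability $1-o(1)$.*

*Proof.* As $L\to\infty$, the fraction $\theta$ of high blocks tends to the normal tail probability at $\xi$. This tail is $b^{-(1+\varepsilon)/\eta-o(1)}$ as $b\to\infty$. In particular $\theta\le1/b$, so the fraction of frames encoding a digit is $\theta(1-\theta)^{b-1}\ge\theta/e$. This proves the first claim.

Now use the true cuts, and let $x=\sqrt{(2+\varepsilon)\ln b}$. A block conditioned not to be high has density at most 2. By Lemma A.1 and the central limit theorem, some such block in a given frame has $\phi_j\ge x$ with probability at most $2b^{-\varepsilon/2}+o_L(1)$.

Given the contents of the high block, its value $\phi_j^*$ has mean at least $\rho\xi$ and variance at most 1. By Chebyshev's inequality and Lemma A.1, it has $\phi_j\le x$ with probability at most $(\rho\xi-x-1)^{-2}+o_L(1)$.

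For large $b$ and then large $L$, each frame is therefore decoded incorrectly with probability at most $\varepsilon/2$. Segments are independent and have constant size, so at most $\varepsilon F$ digits are wrong with probability $1-o(1)$. (When $\alpha=0$, there are no frames.) □

### A.3 Proof of Theorem 4.1

**Redundancy.** By Lemma A.4, each reference can be chosen in at least $4^mA^{-(1+2\varepsilon)/\eta}/(8k/A)$ ways. Since $A\le k^\alpha$, the code has redundancy $\alpha(1-\eta)/\eta+O(\varepsilon)$.

**Correctness.** By Lemma A.2, at most $An^{-\varepsilon}$ addresses are discarded. Each address belongs to at most $2k/A$ references, so only $o(k)$ clusters lose their address.

By Lemmas A.3 and A.4, all but $o(k)$ clusters in expectation have two further properties: every read lists the true address, and every pair of reads has signatures with cosine at least $\eta-2\varepsilon>\varepsilon$. Such a pair fails to collide under all $R$ hash functions with probability at most $1/n$. By Lemma A.3, with probability $1-o(1)$ no merge joins different clusters. Markov's inequality now gives the claimed accuracy.

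**Number of Comparisons.** A read enters at most $Rn^{4\varepsilon}$ buckets, so pairs within clusters contribute at most $sRn^{1+4\varepsilon}$ to the cost. Condition on the second event in Lemma A.3. Signatures from different clusters then collide under $h_i$ with probability at most $P(\varepsilon)^r\le A/n$. We sum over reads, their addresses, other reads with that address, pairs of signatures, and hash functions. The expected contribution is at most

$$n\cdot n^{3\varepsilon}\cdot\frac{n^{1+4\varepsilon}}{A}\cdot n^{2\varepsilon}\cdot R\cdot\frac An=Rn^{1+9\varepsilon}.$$

Each comparison and each hash evaluation takes expected time $n^{O(\varepsilon)}$. By Markov's inequality, the cost and running time are at most $Rn^{1+O(\varepsilon)}$ with probability $1-o(1)$. Rescaling $\varepsilon$ completes the proof. For $\alpha=0$, we used only that the references have independent uniform prefixes. □

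## B An Entropy Inequality for Insertions and Deletions

All logarithms are natural. We write $D(X\|\mathsf K\mid Z,U)$ for the expected relative entropy of the law of $X$ given $(Z,U)$ with respect to $\mathsf K(Z,\cdot)$. The same notation applies when the reference is a fixed distribution. Besides the chain rule, we often use

$$D(X\|\mathsf K\mid Z,U)=D(X\|\mathsf K\mid Z)+I(U;X\mid Z).\tag{1}$$

We work under the assumptions of Theorem 4.2.

### B.1 A Markov Chain on Slots

Let $\Omega=\Sigma\cup\{\varnothing\}$, where $\varnothing$ is a blank. For a small constant $\gamma<1/2$, set $\pi(\varnothing)=\gamma$ and $\pi(z)=(1-\gamma)/4$ for $z\in\Sigma$. Let $\chi_1=\chi$. Let $\chi_2$ equal $+1$ on $\{\mathsf A,\mathsf C\}$ and $-1$ on $\{\mathsf G,\mathsf T\}$, and let $\chi_3=\chi_1\chi_2$. All three functions vanish at $\varnothing$.

Consider the following continuous-time chain on $\Omega$. A letter becomes blank at rate $\delta$, undergoes its transition at rate $r_T$, and undergoes each transversion at rate $r_V/2$. A blank becomes a uniform letter at rate $\delta(1-\gamma)/\gamma$. The generator $\mathcal L$ is reversible for $\pi$. The function $\chi_1$ is an eigenfunction of $-\mathcal L$ with eigenvalue $\lambda_1=\delta+2r_V$, and $\chi_2,\chi_3$ have eigenvalue $\lambda_2=\delta+2r_T+r_V$. We choose the rates so that

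$$\gamma(1-e^{-\delta/\gamma})=p_D,\qquad e^{-\lambda_1}=\rho,\qquad e^{-\lambda_2}=(1-p_D)(1-2p_T-p_V).$$

For fixed $\gamma$, we have $(\delta,r_T,r_V)/p\to(c_D,c_T,c_V)$ as $p\to0$, so the rates are positive for small $p$. The kernel $\mathsf K=e^{\mathcal L}$ deletes and substitutes a letter exactly as in Definition 2.1. It fills a blank with a uniform letter with probability $p_D(1-\gamma)/\gamma$.

Let $\Lambda=\lambda_1$ in case (i) and $\Lambda=\frac{10}{11}\lambda_1$ in case (ii), so that $\eta_*=e^{-2\Lambda}$. Write $\operatorname{Ent}(f)=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$ and

$$\mathcal E(\psi)=\sum_{\{x,y\}}\pi(x)\mathcal L(x,y)\big(\psi(x)-\psi(y)\big)^2,$$

where the sum is over unordered pairs. For a probability density $f$ relative to $\pi$, define the log-Sobolev deficit

$$\sigma(f)=\frac2\Lambda\,\mathcal E(\sqrt f)-\operatorname{Ent}_\pi(f).$$

The next lemma says that the deficit is nonnegative and comparable to a convex function.

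**Lemma B.1.** *There are $\gamma>0$ and $c_0\in(0,1)$, depending only on $c_D,c_T,c_V$, such that the following holds for all sufficiently small $p$. We have $\sigma\ge0$, and every random density $f$ satisfies $\mathbb E\,\sigma(f)\ge c_0\,\sigma(\mathbb Ef)$.*

*Proof.* By Jensen's inequality, it suffices to find a convex function $Q\ge0$ with $\sigma=\Theta(Q)$, where the constants do not depend on $p$.

Let $\psi=\sqrt f$, and expand its restriction to $\Sigma$ as $\psi_0+\sum_{j=1}^3\psi_j\chi_j$. Put

$$u_0=(\psi(\varnothing)-\psi_0)^2,\quad u_1=\psi_1^2,\quad u_2=\psi_2^2+\psi_3^2,\quad \nu^2=\psi_0^2+u_1+u_2\le2.$$

Then $\mathcal E(\psi)=(1-\gamma)(\delta u_0+\lambda_1u_1+\lambda_2u_2)$.

We use the following inequality [12, Theorem A.1]. On a finite probability space whose smallest atom is $q<1/2$,

$$\operatorname{Ent}(\psi^2)\le\frac{\ln(1/q-1)}{1-2q}\operatorname{Var}(\psi).\tag{2}$$

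Split the entropy according to whether the slot is blank, and apply (2) to the resulting two-point space. With $\omega=\gamma\ln(1/\gamma-1)/(1-2\gamma)$, we get

$$\operatorname{Ent}_\pi(f)\le(1-\gamma)\big[\operatorname{Ent}_\Sigma(\psi^2)+\omega(\psi(\varnothing)-\nu)^2\big].$$

Note that $\omega\to0$ as $\gamma\to0$. Since $0\le\nu-\psi_0\le(u_1+u_2)/\nu$, we also have

$$(\psi(\varnothing)-\nu)^2\le2u_0+4u_1^2/\nu^2+4u_2,$$

with the convention $0/0=0$.

*Case (ii).* Here $\lambda_2\ge\lambda_1$, and (2) gives $\operatorname{Ent}_\Sigma(\psi^2)\le2\ln3\,(u_1+u_2)$. Hence

$$\frac{\sigma(f)}{1-\gamma}\ge\Big(\frac{2\delta}{\lambda_1}-2\omega\Big)u_0+(2.2-2\ln3-4\omega)(u_1+u_2).$$

Since $2\ln3<2.2$, both coefficients are bounded below by a positive constant once $\gamma$, and then $p$, is small. Take $Q(f)=\|f-1\|^2$, with the norm of $L^2(\pi)$. Then $Q(f)\le\|\psi^2-\psi_0^2\|^2=O(u_0+u_1+u_2)=O(\sigma(f))$. Conversely, $\sigma(f)=O(\|\psi-1\|^2)=O(Q(f))$.

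*Case (i).* We need the two-point inequality with a remainder. Suppose that a function takes the values $x\pm y$ with equal probability, where $|y|\le x$ and $x^2+y^2=1$. With $v=2xy$, the entropy of its square is $\sum_{j\ge1}v^{2j}/(2j(2j-1))$, while

$$2y^2=1-\sqrt{1-v^2}=\sum_{j\ge1}\binom{2j}{j}\frac{v^{2j}}{4^j(2j-1)}.$$

The second series dominates the first term by term. The terms with $j=2$ differ by $v^4/24\ge y^4/6$. By homogeneity, the entropy is in general at most $2y^2-y^4/(6(x^2+y^2))$.

View $\Sigma$ as a product space with coordinates $(\chi_1,\chi_2)$, and use subadditivity of entropy. We keep the remainder for the first coordinate and bound its average by Cauchy–Schwarz. This gives

$$\operatorname{Ent}_\Sigma(\psi^2)\le2\psi_1^2+2\psi_2^2+4\psi_3^2-\frac{u_1^2}{6\nu^2}.$$

Averaging with the same bound for the coordinates $(\chi_1,\chi_3)$ gives $\operatorname{Ent}_\Sigma(\psi^2)\le2u_1+3u_2-u_1^2/(6\nu^2)$. Therefore

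$$\frac{\sigma(f)}{1-\gamma}\ge\Big(\frac{2\delta}{\lambda_1}-2\omega\Big)u_0+\Big(\frac16-4\omega\Big)\frac{u_1^2}{\nu^2}+\Big(\frac{2\lambda_2}{\lambda_1}-3-4\omega\Big)u_2.$$

The condition $c_T>c_V+c_D/4$ says exactly that $\lim_{p\to0}\lambda_2/\lambda_1>3/2$. So for small $\gamma$, and then small $p$, we have $u_0+u_1^2+u_2=O(\sigma(f))$.

Write $f=1+v\chi_1+f^\perp$, where $f^\perp$ is orthogonal to $1$ and $\chi_1$. Take $Q(f)=v^4+\|f^\perp\|^2$, which is convex. We have $\psi=\psi_0+\psi_1\chi_1+O(\sqrt{u_0+u_2})$ on all of $\Omega$. Squaring gives

$$\|f^\perp\|=O(u_1+\sqrt{u_0+u_2}),\qquad |v|=O(\sqrt{u_0+u_1+u_2}).$$

Thus $Q=O(u_0+u_1^2+u_2)=O(\sigma)$.

For the converse, it suffices to consider $f$ near $1$, since elsewhere $\sigma$ is bounded above and $Q$ is bounded below. Taylor expansion gives

$$\sigma(f)=\tfrac12\big(\mathcal E(f-1)/\Lambda-\|f-1\|^2\big)+C_3(f-1)+O(\|f-1\|^4),$$

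where $C_3$ is a cubic form with bounded coefficients. Since $\chi_1$ has eigenvalue $\Lambda$, the quadratic term is $O(\|f^\perp\|^2)$. The symmetry $\mathsf A\leftrightarrow\mathsf C$, $\mathsf G\leftrightarrow\mathsf T$ preserves the chain and negates $\chi_1$, so $C_3(\chi_1)=0$. Hence $C_3(f-1)=O(v^2\|f^\perp\|+\|f^\perp\|^2)$. All three terms are $O(Q(f))$. □

Choose $p_0$ so that, for $p\le p_0$, Lemma B.1 applies and

$$(1-c_0)(1+\eta_*)\le2(1-c_0/2)\,\eta_* .\tag{3}$$

This is possible because $\eta_*\to1$ as $p\to0$. From now on, fix $p\le p_0$ and $\varepsilon\in(0,c_0/2]$, and let $\eta'=\eta_*^{1-\varepsilon}$.

### B.2 Single Slot Dynamics

**Lemma B.2.** *Let $Z,X\in\Omega$ and a finite-valued $W$ have any joint law. Then*

$$\begin{aligned}2I(W;X)+D(X\|\pi)\le{}&(1+\eta')\big[I(W;Z)+2D(X\|\mathsf K\mid Z,W)\big]\\&+\eta'D(Z\|\pi)+\varepsilon^{-1}D(X\|\mathsf K\mid Z).\end{aligned}\tag{4}$$

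*Proof.* All entries of $\mathsf K$ are positive, so by continuity we may assume that the joint law has full support. Given $(W,Z,X)$, let $(S_t)_{0\le t\le1}$ be the chain conditioned on $S_0=Z$ and $S_1=X$. Let $g_t$ be the density of $S_t$ relative to $\pi$, and let $f_{t,w}$ be its density given $W=w$. Put

$$I_t=I(W;S_t)=\mathbb E\operatorname{Ent}(f_{t,W})-\operatorname{Ent}(g_t),\qquad D_t=\operatorname{Ent}(g_t),\qquad \bar\sigma=\Lambda\int_0^1\sigma(g_t)\,dt.$$

Given $(Z,W)$, the relative entropy of the path with respect to the unconditioned chain averages to $\kappa_W=D(X\|\mathsf K\mid Z,W)$. Given only $Z$, it averages to $\kappa=D(X\|\mathsf K\mid Z)$.

We use two facts. First, for a smooth family of functions $\varphi_t:\Omega\to\mathbb R$, let

$$\Phi=\varphi_1(S_1)-\varphi_0(S_0)-\int_0^1\big(\partial_t\varphi_t+e^{-\varphi_t}\mathcal Le^{\varphi_t}\big)(S_t)\,dt .$$

Under the unconditioned chain, $e^\Phi$ is the endpoint of the exponential martingale and has mean 1. The variational formula for relative entropy gives $\kappa\ge\mathbb E\Phi$. It also gives $\kappa_W\ge\mathbb E\Phi$ when $\varphi$ depends on $W$.

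Second, for $\theta\in(0,1)$ and $x,y>0$, let $Y_\theta(x,y)=(1-\theta)x+\theta y-x^{1-\theta}y^\theta\ge0$. Taylor's formula gives $Y_\theta(1,y)=\theta(1-\theta)\int_1^y(y-u)u^{\theta-2}\,du$. By Cauchy–Schwarz and homogeneity,

$$\sqrt{Y_\theta(x,y)\,Y_{1-\theta}(x,y)}\ge2\theta(1-\theta)(\sqrt x-\sqrt y)^2.\tag{5}$$

**Following the label.** Let $q_x(w)=\Pr[W=w\mid S_t=x]$, suppressing $t$. Take $\varphi_t(x)=\theta_t\ln q_x(W)$, where $\theta_t=1/(1+e^{-2\Lambda t})$. We have $\mathbb E\ln q_{S_t}(W)=I_t-H(W)$ and $\sum_w\partial_tq_x(w)=0$. The terms involving $H(W)$ cancel, and we get

$$\kappa_W\ge\theta_1I_1-\theta_0I_0+\int_0^1(E_t-\theta_t'I_t)\,dt,$$

where

$$E_t=\sum_{\{x,y\}}\pi(x)\mathcal L(x,y)\sum_w\Big[g_t(x)Y_{\theta_t}\big(q_x(w),q_y(w)\big)+g_t(y)Y_{1-\theta_t}\big(q_x(w),q_y(w)\big)\Big].$$

Apply the AM–GM inequality and (5) to each bracket, and then use the identity

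$$\sqrt{g(x)g(y)}\sum_w\big(\sqrt{q_x}-\sqrt{q_y}\big)^2=\sum_w\big(\sqrt{g(x)q_x}-\sqrt{g(y)q_y}\big)^2-\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2.$$

Since $g_t(x)q_x(w)=\Pr[W=w]\,f_{t,w}(x)$, we obtain

$$\begin{aligned}E_t&\ge4\theta_t(1-\theta_t)\big[\mathbb E\,\mathcal E(\sqrt{f_{t,W}})-\mathcal E(\sqrt{g_t})\big]\\&=2\Lambda\theta_t(1-\theta_t)\big[I_t+\mathbb E\,\sigma(f_{t,W})-\sigma(g_t)\big].\end{aligned}$$

Now $\theta_t'=2\Lambda\theta_t(1-\theta_t)\le\Lambda/2$. Lemma B.1 therefore gives $E_t-\theta_t'I_t\ge-(1-c_0)\Lambda\sigma(g_t)/2$. As $\theta_0=1/2$ and $\theta_1=1/(1+\eta_*)$, it follows that

$$2I_1\le(1+\eta_*)(I_0+2\kappa_W)+(1-c_0)(1+\eta_*)\bar\sigma.\tag{6}$$

**Following the reference.** Next take $\varphi_t=\mu_t\ln g_t$, where $\mu_t=\varepsilon e^{-2\Lambda(1-\varepsilon)(1-t)}$. In the same computation, the pair $\{x,y\}$ now contributes $(Y_{\mu_t}+Y_{1-\mu_t})(g_t(x),g_t(y))$. By AM–GM and (5),

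$$\kappa\ge\mu_1D_1-\mu_0D_0+\int_0^1\Big[2\Lambda\mu_t(1-\mu_t)\big(\sigma(g_t)+D_t\big)-\mu_t'D_t\Big]dt.$$

We have $\varepsilon\eta_*\le\mu_t\le\varepsilon$ and $\mu_t'\le2\Lambda\mu_t(1-\mu_t)$. Hence

$$D_1+2(1-\varepsilon)\eta_*\bar\sigma\le\eta'D_0+\kappa/\varepsilon.\tag{7}$$

Add (6) and (7). By (3), the terms involving $\bar\sigma$ can be dropped. Since $\eta_*\le\eta'$, we obtain (4). □

### B.3 Many Slots

**Lemma B.3.** *Inequality (4) holds for $Z,X\in\Omega^N$, with $\pi^{\otimes N}$ and $\mathsf K^{\otimes N}$ in place of $\pi$ and $\mathsf K$.*

*Proof.* By (1), inequality (4) is equivalent to

$$\begin{aligned}(1-\eta')D(X\|\pi\mid W)\le{}&(1+\eta')\big[I(W;Z)-I(W;X)+2D(X\|\mathsf K\mid Z,W)\big]\\&+\eta'\big[D(Z\|\pi)-D(X\|\pi)\big]+\varepsilon^{-1}D(X\|\mathsf K\mid Z).\end{aligned}$$

Apply this to $(W,Z_j,X_j)$ conditionally on $U_j=(X_{<j},Z_{>j})$, and sum over $j$. We have

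$$I(W;Z_j\mid U_j)-I(W;X_j\mid U_j)=I(W;X_{<j},Z_{\ge j})-I(W;X_{\le j},Z_{>j}),$$

so these differences sum to $I(W;Z)-I(W;X)$. In the same way, the differences of relative entropies sum to $D(Z\|\pi^{\otimes N})-D(X\|\pi^{\otimes N})$. By (1) and the chain rule,

$$\sum_jD(X_j\|\pi\mid U_j,W)\ge\sum_jD(X_j\|\pi\mid X_{<j},W)=D(X\|\pi^{\otimes N}\mid W),$$

$$\sum_jD(X_j\|\mathsf K\mid Z_j,U_j,W)\le\sum_jD(X_j\|\mathsf K\mid Z,X_{<j},W)=D(X\|\mathsf K^{\otimes N}\mid Z,W).$$

The last bound also holds without $W$. Together, these facts give the displayed form of (4) for $N$ slots. □

### B.4 From Slots to Reads

Let $N=\lceil m/(1-\gamma)\rceil$. The *slot channel* $\mathsf S$ writes $z\in\Sigma^m$, in order, into $m$ uniformly chosen slots out of $N$ and leaves the others blank. It then applies $\mathsf K$ to every slot and removes the blanks.

**Theorem B.4.** *There is a constant $C$, depending only on the noise and $\varepsilon$, with the following property for $m\ge2$. Let $Z\in\Sigma^m$, strings $X,Y$, and a finite-valued $W$ have any joint law. Set $\kappa=D(X,Y\|\mathsf S\otimes\mathsf S\mid Z)$. Then*

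$$I(W;X)+I(W;Y)\le(1+\eta')H(W)+\eta'\operatorname{def}(Z)+C(\kappa+\ln m).$$

*Proof.* We may assume that $\kappa$ is finite. Let $\kappa_X=D(X\|\mathsf S\mid Z)$, and define $\kappa_Y$ similarly. Then $\kappa=\kappa_X+\kappa_Y+I(X;Y\mid Z)$.

Given $(W,Z,X)$, draw the slot contents $\tilde Z,\tilde X$ before and after the noise from their conditional law in the slot channel with input $Z$ and output $X$. Let $\mathsf P$ denote the random placement of a string into slots. The chain rule gives

$$D(\tilde Z\|\mathsf P\mid Z,W)+D(\tilde X\|\mathsf K^{\otimes N}\mid\tilde Z,W)=I(W;X\mid Z)+\kappa_X,$$

$$D(\tilde Z\|\mathsf P\mid Z)+D(\tilde X\|\mathsf K^{\otimes N}\mid\tilde Z)=\kappa_X.$$

By (1), we have $I(W;\tilde Z)\le I(W;Z)+D(\tilde Z\|\mathsf P\mid Z,W)$. We also have

$$D(\tilde Z\|\pi^{\otimes N})=\operatorname{def}(Z)+D(\tilde Z\|\mathsf P\mid Z)-\ln\Pr[\operatorname{Bin}(N,1-\gamma)=m],$$

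and the last term is $O(\ln m)$. Finally, $I(W;X)\le I(W;\tilde X)$. Lemma B.3 therefore gives

$$2I(W;X)\le(1+\eta')\big[I(W;Z)+2I(W;X\mid Z)\big]+\eta'\operatorname{def}(Z)+O(\kappa_X+\ln m).$$

Average this with the same bound for $Y$, and use

$$I(W;Z)+I(W;X\mid Z)+I(W;Y\mid Z)\le I(W;Z,X,Y)+I(X;Y\mid Z)\le H(W)+\kappa.\qquad\square$$

## C The Lower Bound for Bucketing

*Proof of Theorem 4.2.* Fix the algorithm's coins so that it still succeeds with probability $1-o(1)$. Reserve one advice value for which every $\mathcal B_M(x)$ is empty, and use it whenever the cost would exceed $n^{1+\tau}$. The cost bound now always holds.

**A Random Cluster.** List the references in uniformly random order as $Z_1,\dots,Z_k$. The set determines the file, and $k!\ge(k/e)^k$, so

$$H(Z_1,\dots,Z_k)\ge k(m\ln4-\Delta\ln k-1).$$

This also holds, with $\Delta=0$, for independent uniform references.

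Let $V_j$ consist of the $s$ reads of $Z_j$ together with their numbers of insertions. Let $\mathsf R$ be the channel from $Z_j$ to $V_j$. Choose $J\in\{1,\dots,k\}$ uniformly, and set $Z=Z_J$ and $V=V_J$. Since $H(M)=o(k\ln n)$, subadditivity of entropy gives

$$m\ln4-H(Z\mid M)\le(\Delta+o(1))\ln n.\tag{8}$$

The $V_j$ are independent given the references. Hence, by (1),

$$D(V\|\mathsf R\mid Z,M)\le\frac1k\sum_jI(V_j;M\mid Z_1,\dots,Z_k)\le\frac{H(M)}k=o(\ln n).\tag{9}$$

**A Colliding Pair.** Call a read *typical* if its number of insertions is within $\sqrt{m\ln m}$ of $p_Dm$. We may assume $m\to\infty$. For codes this follows from $4^m\ge k$. For independent references, bounded $m$ would put $\Omega(n)$ identical reads into one bucket and force $\tau\ge1$. By Chebyshev's inequality, a read is typical with probability $1-o(1)$.

Let $T$ be the first pair of indices in $\{1,\dots,s\}$ whose reads in cluster $J$ are typical and share a bucket. Set $T=\bot$ if there is no such pair, which happens with probability $o(1)$. When $T\ne\bot$, let $X,Y$ be these two reads, and let $W$ be their first common bucket.

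From now on, we compute all information quantities given the values of $M$ and $T$. We write $\overline{\mathbb E}$ for the average over these values, conditioned on $T\ne\bot$. By (1), conditioning on $T$ increases the left sides of (8) and (9) by at most $H(T)=O(1)$. Both are averages of nonnegative terms, so restricting to $T\ne\bot$ costs only a factor $1+o(1)$.

We next compare the true channel with the slot channel. Given the number of insertions, both interleave that many uniform letters uniformly with the reference. They also delete and substitute in the same way. Thus they differ only in the law of the number of insertions. In the slot channel, this number is binomial with mean $p_Dm+O(1)$ and variance $\Theta(m)$. By Stirling's formula, every typical value has probability at least $m^{-O(1)}$. For typical reads, replacing the true channel by $\mathsf S$ therefore adds $O(\ln m)=o(\ln n)$ to the relative entropy. We conclude that

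$$\overline{\mathbb E}\operatorname{def}(Z)\le(\Delta+o(1))\ln n,\qquad\overline{\mathbb E}\,D(X,Y\|\mathsf S\otimes\mathsf S\mid Z)=o(\ln n).$$

Let $U=\overline{\mathbb E}\,[I(W;X)+I(W;Y)-H(W)]$. Typical reads have bounded length, so $W$ is finite-valued. Theorem B.4 gives

$$U\le\eta'\big(\overline{\mathbb E}H(W)+\Delta\ln n\big)+o(\ln n).\tag{10}$$

**Bucket Sizes.** Let $\mu_w=\mathbb E[N_w\mid M]/k$. The cost bound and Jensen's inequality give

$$\sum_w\mu_w\le sn^\tau,\qquad\sum_w\mu_w^2\le s^2n^{\tau-1}.$$

Let $q$ be the probability of the observed value of $T$ given $M$, so that $\overline{\mathbb E}\ln(1/q)=O(1)$. Given $M$ and $T$, the read $X$ lies in bucket $w$ with probability at most $\mu_w/q$. Since $X$ always lies in bucket $W$,

$$H(W\mid X)\le\ln\mathbb E|\mathcal B_M(X)|\le\ln(sn^\tau/q),\qquad I(W;X)\ge\mathbb E\ln(q/\mu_W).$$

The same bounds hold for $Y$. The first bound gives

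$$\overline{\mathbb E}H(W)=U+\overline{\mathbb E}\big[H(W\mid X)+H(W\mid Y)\big]\le U+2\tau\ln n+O(1).\tag{11}$$

By Jensen's inequality, $H(W)+2\,\mathbb E\ln\mu_W\le\ln\sum_w\mu_w^2$. Together with the second bound, this gives

$$U\ge(1-\tau)\ln n-O(1).\tag{12}$$

Substituting (11) into (10), and then using (12), we find

$$(1-\eta')(1-\tau)\le\eta'(2\tau+\Delta).$$

Equivalently, $(1+\eta')\tau+\eta'\Delta\ge1-\eta'$. Letting $\varepsilon\to0$ sends $\eta'$ to $\eta_*$ and proves the theorem. □
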